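\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{times}

\newcommand{\qed}{\hfill$\Box$}
\newtheorem{theo}{Theorem}
\newtheorem{lm}[theo]{Lemma}
\newtheorem{co}[theo]{Corollary}
\newtheorem{defn}[theo]{Definition}

\begin{document}

\title{Guaranteed exploration and the exact worst-case cost of uncertainty in keyword auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To learn the relevance of low ranked ads, a search engine must give them more exposure than the generalized second price auction (GSP) does. Singh, Roychowdhury, Bradonji\'c and Rezaei called the resulting relative loss of equilibrium revenue the {\it cost of uncertainty}. They bounded it for one mechanism and asked for lower bounds and optimal mechanisms. For separable click-through rates, we determine the least worst-case cost of guaranteeing each rank a prescribed exposure, for any feasible requirement that is non-increasing in the rank. The optimum is attained at the minimum symmetric Nash equilibrium of a mechanism with the ranking and pricing rules of GSP. The matching lower bound covers all mechanisms, randomized and click-adaptive ones included, that take one bid per advertiser, never charge more than the bid, and honor the guarantee at every bid profile. It holds at every coarse correlated equilibrium without overbidding, and it remains exact if the guarantee is stated as a variance bound for unbiased relevance estimates. At the exposure guaranteed by the earlier mechanism, the optimal cost is at most the earlier bound and can be smaller by an unbounded factor. We also find the optimum when the search engine's estimates are calibrated, and treat truthful variations.
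\end{abstract}

\section{Introduction}
\label{intro}

\subsection{Preliminary background}

In a keyword auction, $N$ advertisers compete for $K$ slots. In the standard model, the ad of bidder $i$ in slot $j$ is clicked with probability $\gamma_je_i$. Here $\gamma_1>\dots>\gamma_K>0$ describe the slots and $e_i$ is the {\it relevance} of the ad. The auctioneer holds an estimate $q_i$ of $e_i$. In {\bf GSP} she ranks the bidders by $q_ib_i$, where $b_i$ is the bid, and charges for each click the least bid that would keep the bidder's rank. The usual prediction for this game is its minimum {\it symmetric Nash equilibrium} (SNE) \cite{EOS,Var}.

An ad that is seldom noticed produces few clicks, so its estimate stays poor. Singh, Roychowdhury, Bradonji\'c and Rezaei \cite{SRBR} addressed this with the mechanism {\bf Exp-GSP}, which rotates the top $n$ bidders through the top $L$ slots and keeps the GSP prices. They defined the {\it cost of uncertainty} $\rho$ as the relative loss in revenue per impression between the minimum SNEs of the two auctions. Their main result \cite[Theorem 8]{SRBR} gives, for $n\le K+1$ and $L\le (n-1)/2$,
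\begin{equation}
\label{old}
\rho\le 1-\min\{1,c\}\Big(1-\frac{2L}{n}\Big),\qquad
c=\min_{1\le j<n-L}\frac{\gamma_{j+L}-\gamma_{j+L+1}}{\gamma_j-\gamma_{j+1}} .
\end{equation}
They also show that the bound may be multiplied by the share of GSP revenue paid by the top $\min\{n,K\}$ bidders.

\subsection{The need for optimal exploration}

The bound (\ref{old}) can be large even when little is explored, and the reason lies in the mechanism. Take $\gamma_j=1/\sqrt j$, $n\le K$ and $L=1$. We will see that {\bf Exp-GSP} can lose more than $55\%$ of the revenue, for every $n\ge3$. The same minimum exposure can be given to the same $n$ bidders at a cost of about $1/\sqrt n$.

It is therefore natural to ask how much of the loss is unavoidable. The concluding section of \cite{SRBR} asks for lower bounds on the cost of uncertainty, and for mechanisms with the best tradeoff between lost revenue and gathered information. We answer both questions for the worst case over values and relevances, with information measured by the exposure, or the precision of the relevance estimate, that is guaranteed to each rank.

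\subsection{Results in this paper and related work}

The closest work is \cite{SRBR}. We use its model, its definition of cost, and its observation that rearranging ranks among slots yields another GSP game. Wortman et al.\ \cite{WVLL} design exploration that leaves bidders little or no incentive to change their bids. Chawla, Hartline and Nekipelov \cite{CHN}, building on Hartline and Yan \cite{HY}, optimize rank-based auctions for i.i.d.\ bidders subject to being able to infer the value distribution from bids. Two tools that we use appear in that line of work: the description of feasible position weights by partial sums, and the decomposition of a position auction into multi-unit auctions.

Truthful bandit mechanisms \cite{BSS,DK,GLRT} are evaluated by the growth of their regret with the time horizon, whereas we fix the exploration and ask for its exact price. The benefit of exploration is studied in \cite{LMM,HM}. Jeunen, Koepke and Wang \cite{JKW} find on production data that perturbing scores is much cheaper than shuffling ads uniformly. Their perturbations mostly exchange near-ties and give no fixed exposure guarantee to a bidder who is far behind. We know of no earlier exact lower bound on the cost of such a guarantee.

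Our results, and the plan of the paper, are as follows. Click-through rates are separable except where stated.

\begin{enumerate}
\item Section \ref{mech} introduces {\it exploration demands} $\tau_1\ge\dots\ge\tau_N$, under which the bidder of rank $j$ must be noticed with average probability at least $\tau_j$. For each demand we define an explicit number $\rho^*(\tau)$ and a mechanism {\bf Opt-GSP} with GSP ranking and pricing. Any number of bidders without a slot may be explored, while (\ref{old}) allows one. Section \ref{incentive} describes the equilibria.

\item Section \ref{rev} contains the main theorem. At its minimum SNE, {\bf Opt-GSP} has cost at most $\rho^*(\tau)$ on every instance. No mechanism that takes one bid per bidder, charges at most the bid, and meets the demand at all bid profiles has a smaller worst-case cost, whichever equilibrium without overbidding is played. For the exposure guaranteed by {\bf Exp-GSP}, the bound (\ref{old}) is replaced by the exact optimum
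\[
\rho^*=\frac{\sum_{j\le L}(\gamma_j-\gamma_n)}{\sum_{j\le n}(\gamma_j-\gamma_n)} .
\]
In this special case the familiar $\epsilon$-greedy rule on the top $n$ ranks is optimal. That mixing with weight $\epsilon$ loses at most an $\epsilon$ fraction of revenue is standard (cf.\ \cite{CHN}). The new facts are the lower bound and the solution for general demands.

\item Section \ref{eff} finds the optimum on calibrated instances, where $q_i=e_i$. It can be $N-1$ times smaller than $\rho^*(\tau)$. One GSP-priced mechanism attains it and also maximizes efficiency, subject to the demand, on every calibrated instance.

\item Section \ref{est} shows that both optimal costs are unchanged if the mechanism is required only to output unbiased estimates with prescribed variances.

\item Section \ref{var} characterizes the optimal cost of truthful mechanisms that do not adapt to clicks, for non-separable click-through rates known up to one factor per bidder. It also solves the separable, calibrated problem for demands attached to named advertisers, provided $N>K$ and nobody needs more than the exposure of an average slot.
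\end{enumerate}

\section{An optimal exploration mechanism with GSP pricing}
\label{mech}

{\bf Notation:} There are $N\ge2$ bidders and $K\le N$ slots, with $1\ge\gamma_1>\dots>\gamma_K>0$. Position $j>K$ means that the ad is not shown, and has $\gamma_j=0$. Given the displayed ads, clicks are independent of each other and of the past. Put
\[
\Gamma_k=\sum_{j\le k}\gamma_j,\qquad \Delta_j=\gamma_j-\gamma_{j+1},\qquad
G_m=\Gamma_m-m\gamma_m=\sum_{j<m}j\Delta_j .
\]
An {\it instance} specifies for each bidder a relevance $e_i\in(0,1)$, an estimate $q_i\in(0,1)$ and a value per click $v_i>0$. As in \cite{SRBR}, no relation between $e_i$ and $q_i$ is assumed. Let $w_i=q_iv_i$ and $a_i=e_i/q_i$. We number the bidders so that $w_1\ge\dots\ge w_N$, and set $w_{N+1}=0$. The {\it score} of a bid $b_i\ge0$ is $s_i=q_ib_i$. Bidders are ranked by decreasing score, with ties going to the smaller index. Our lower bounds hold for any tie-breaking order.

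\medskip
{\bf Mechanisms:} A {\it mechanism} knows $q$, collects one bid from each bidder, and fills the slots for some number $T$ of impressions, showing each ad at most once per impression. It may randomize, leave slots empty, and react to earlier clicks. The {\it exposure} $\xi_i(b)$ is the expected average, over the impressions, of the weight $\gamma_j$ of the position given to $i$. Thus $i$ expects $e_i\xi_i(b)$ clicks per impression, and
\begin{equation}
\label{cap}
\sum_{i\in S}\xi_i(b)\le\Gamma_{|S|}\quad\text{for every set $S$ of bidders.}
\end{equation}
The only restriction on the expected payment per impression is $p_i(b)\le b_ie_i\xi_i(b)$, which holds if no click costs more than the bid. The payoff of $i$ is $v_ie_i\xi_i(b)-p_i(b)$.

\begin{defn}
{\bf Exploration demand:} A demand is a vector $\tau_1\ge\dots\ge\tau_N\ge0$ such that $\sum_{j\le k}\tau_j\le\Gamma_k$ for all $k$ and $\tau_j>\gamma_j$ for some $j$. A mechanism meets $\tau$ if, in every instance and at every bid profile, the bidder of rank $j$ has exposure at least $\tau_j$, for all $j$.
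\end{defn}

The condition on partial sums is necessary by (\ref{cap}). The last condition excludes only requirements that {\bf GSP} already meets.

\medskip
{\bf Schedules:} A {\it schedule} is a vector $x_1\ge\dots\ge x_N\ge0$ with $\sum_{j\le k}x_j\le\Gamma_k$ for all $k$, and equality for $k=N$. By Rado's theorem \cite{Rado}, such a vector is a convex combination of permutations of $(\gamma_1,\dots,\gamma_N)$. Hence some lottery over assignments of ranks to positions gives each rank $j$ the exposure $x_j$. We write {\bf GSP}$(x)$ for the mechanism that draws from this lottery independently at each impression and charges GSP prices. Ordinary {\bf GSP} is {\bf GSP}$(\gamma)$.

\medskip
{\bf Block partitions and the exploration rate:} A {\it block partition} $P$ divides an initial segment $\{1,\dots,k\}$, $k\le N$, into intervals. Let $m(i)$ be the last element of the interval containing $i$, and define
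\[
U(P)=\sum_{i\le k}(\tau_{m(i)}-\gamma_{m(i)}),\qquad V(P)=\sum_{i\le k}(\gamma_i-\gamma_{m(i)}),
\]
\begin{equation}
\label{rhostar}
\rho^*(\tau)=\max_{P:\,V(P)>0}\frac{U(P)}{V(P)} .
\end{equation}

{\bf The Opt-GSP mechanism:}
\begin{itemize}
\item {\bf Choosing the schedule:} With $\rho^*=\rho^*(\tau)$, let
\[
z_j=\max\Big\{0,\ \max_{m\ge j}\big(\tau_m-(1-\rho^*)\gamma_m\big)\Big\}.
\]
Take the least $h\ge0$ with $\sum_j\max\{z_j,h\}=\rho^*\Gamma_N$, and set
\[
x^*_j=(1-\rho^*)\gamma_j+\max\{z_j,h\}.
\]
\item {\bf Ranking and allocation:} Rank the bidders by score and assign the ranks to positions by the lottery for $x^*$.
\item {\bf Payments:} For each click, bidder $i$ pays the score ranked just below hers divided by $q_i$. The last bidder pays nothing.
\end{itemize}

The number $z_j$ is the largest shortfall at rank $j$ or below when {\bf GSP} is run on a fraction $1-\rho^*$ of the impressions. Whatever is added to a rank is thus also added to all better ranks, and the addition does not weaken the incentive to move up. The next lemma says that there is room for it. All proofs are in the Appendix.

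\begin{lm}
\label{feas}
For every demand, $0<\rho^*\le1$, the level $h$ exists, and $x^*$ is a schedule with $x^*\ge\tau$. The vector $x^*-(1-\rho^*)\gamma$ is non-negative and non-increasing.
\end{lm}

The proof also shows that $\rho^*$ is the value of a linear program with $N+1$ variables. If $\gamma$ and $\tau$ are rational, the lottery can be taken rational and replaced by a deterministic cycle, as in {\bf Exp-GSP}.

\section{Incentive properties}
\label{incentive}

The payoffs in {\bf GSP}$(x)$ are those of a GSP auction with slot weights $x$. This is the reduction of \cite{SRBR}, and it makes the minimum SNE of \cite{EOS,Var} available. We record it in a form that allows equal weights.

\begin{lm}
\label{sne}
For a schedule $x$, let $\pi_j=\sum_{l=j}^{N-1}(x_l-x_{l+1})w_{l+1}$. The scores $s_1=w_1$ and $s_{j+1}=\pi_j/x_j$ (read as $0$ if $x_j=0$) form a symmetric Nash equilibrium of {\bf GSP}$(x)$. In it, bidder $i$ has rank $i$, bids at most $v_i$, and pays $a_i\pi_i$ per impression. The revenue is
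\begin{equation}
\label{revx}
R(x)=\sum_{j=1}^{N-1}(a_1+\dots+a_j)(x_j-x_{j+1})w_{j+1}.
\end{equation}
\end{lm}

We always evaluate {\bf GSP}$(x)$ at this equilibrium. Equal entries of $x$ may produce tied scores, which our convention resolves. If the $w_i$ are distinct, mixing $x$ with an arbitrarily small amount of a strictly decreasing schedule removes all ties.

For the lower bounds we allow a much wider solution concept.

\begin{defn}
{\bf Conservative equilibrium:} This is a distribution over bid profiles with $b_i\le v_i$ for all $i$, under which no bidder can raise her expected payoff by switching to a fixed bid.
\end{defn}

These are the coarse correlated equilibria without overbidding. They include the equilibrium of Lemma \ref{sne}, every pure or mixed Nash equilibrium without overbidding, and truthful bidding in a truthful mechanism.

\section{Revenue comparison and the optimal cost of uncertainty}
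\label{rev}

\begin{defn}
{\bf Cost of uncertainty \cite{SRBR}:} Let $R_0=R(\gamma)>0$ be the revenue of {\bf GSP}. An equilibrium with expected revenue $R$ per impression has cost $\rho=(R_0-R)/R_0$.
\end{defn}

Our main result identifies $\rho^*(\tau)$ as the least worst-case cost of meeting $\tau$.

\begin{theo}
\label{main}
Let $\tau$ be any demand.
\begin{enumerate}
\item[(a)] {\bf Opt-GSP} meets $\tau$. On every instance, each bidder pays at least $1-\rho^*(\tau)$ times what she pays in {\bf GSP}. In particular $\rho\le\rho^*(\tau)$.
\item[(b)] For every $\eta>0$ there is an instance on which every conservative equilibrium of every mechanism that meets $\tau$ has $\rho\ge\rho^*(\tau)-\eta$.
\end{enumerate}
\end{theo}

The lower bound explains formula (\ref{rhostar}). Suppose that the top $k$ bidders are equally valuable, but the auctioneer's estimates separate them into blocks of very different scores. {\bf GSP} then earns at least $V(P)$ from the competition inside the blocks. Under the demand, a bidder can fall to the bottom of her block, pay almost nothing, and still receive $\tau_{m(i)}$ in place of $\gamma_{m(i)}$. The sum of these gains is $U(P)$, and no pricing rule can take them back. With several blocks this instance has very inaccurate estimates, so we treat accurate ones separately in Section \ref{eff}.

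The formula is simplest when the top $n$ bidders are promised the same exposure. Let $R_0^l$ be the revenue that {\bf GSP} collects from its top $l$ bidders.

\begin{co}
\label{flat}
Let $\tau$ be a demand with $\tau_j=t$ for $j\le n$ and $\tau_j\le\gamma_j$ for $j>n$. Then
\[
\rho^*(\tau)=\frac{n(t-\gamma_n)}{\Gamma_n-n\gamma_n},
\]
and the instance in Theorem \ref{main}(b) can be chosen with $q=e$. The optimum is also attained by running {\bf GSP} and, with probability $\rho^*$, shuffling the top $n$ positions uniformly without changing the prices. This mechanism satisfies $\rho\le\rho^*R_0^{\min\{n,K\}}/R_0$.
\end{co}

We now compare with {\bf Exp-GSP}, for $n\le\min\{N,K+1\}$ and $1\le L\le(n-1)/2$. Write $u_+=\max\{u,0\}$. By \cite[Lemmas 2 and 3]{SRBR}, its exposures form a schedule $\bar x$ with $\bar x_j=\gamma_j$ for $j>n$ and
\begin{equation}
\label{exp}
\bar x_n=\frac{\Gamma_L+(n-L)\gamma_n}{n},\qquad
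\bar x_j-\bar x_{j+1}=\frac{(j-L)_+\Delta_j+(n-j-L)_+\Delta_{j+L}}{n}\quad(j<n).
\end{equation}
The exposure that it guarantees to all explored bidders is $\bar x_n$. This number determines how many phases \cite[Section 6]{SRBR} needs to estimate all $n$ relevances to a given additive accuracy.

\begin{co}
\label{compare}
For these parameters, let $\tau_j=\bar x_n$ for $j\le n$ and $\tau_j=\gamma_j$ for $j>n$. Then
\[
\rho^*(\tau)=\frac{\Gamma_L-L\gamma_n}{\Gamma_n-n\gamma_n}\le1-\min\{1,c\}\Big(1-\frac{2L}{n}\Big).
\]
The inequality is strict unless $L=1$ and $\gamma_1,\dots,\gamma_n$ is an arithmetic progression.
\end{co}

Together the two corollaries improve both forms of (\ref{old}). A finer analysis of {\bf Exp-GSP} could not achieve this. Indeed, take $q=e$ and $w_1=w_2=1$, and let the other $w_i$ tend to $0$. By (\ref{revx}) and (\ref{exp}), the cost of {\bf Exp-GSP} tends to
\[
1-\frac{(n-1-L)\Delta_{L+1}}{n\Delta_1}.
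\]
For $\gamma_j=1/\sqrt j$, $n\le K$ and $L=1$ this exceeds $0.55$, while $\rho^*=(1+o(1))/\sqrt n$. For a more extreme case take $K\ge3$, $n=K+1$, $L=1$, $\gamma_1=1$, $\Delta_1=\delta$ and $\Delta_2=\dots=\Delta_{K-1}=\delta^2$. As $\delta\to0$, the worst-case cost of {\bf Exp-GSP} tends to $1$ and $\rho^*$ tends to $1/K$.

\section{Efficiency comparison and calibrated estimates}
\label{eff}

The {\it efficiency} of an outcome is $\sum_ie_iv_i\xi_i$, and the {\it user experience} is $\sum_ie_i\xi_i$. Since $x^*\ge(1-\rho^*)\gamma$, {\bf Opt-GSP} loses at most a fraction $\rho^*$ of either one relative to {\bf GSP}, on every instance.

More can be said for {\it calibrated} instances, those with $q=e$. They matter even when there is something to learn. The bids in Lemma \ref{sne} do not depend on $e$, and revenue and efficiency are linear in $e$. So the calibrated instance gives the expected performance of a schedule whenever $q_i$ is the mean of $e_i$ given the values.

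For $0\le m\le N$ define
\[
F_m=\min_{m\le k\le N}\Big(\Gamma_k-\sum_{j=m+1}^k\tau_j\Big).
\]
This is the exposure left for the top $m$ ranks once the demands of the others are met. Put
\[
f_m=F_m-F_{m-1},\qquad \rho^\circ(\tau)=1-\min_{2\le m\le N}\frac{F_m-m\tau_m}{G_m}.
\]
The vector $f$ gives each rank in turn as much as possible, as in the polymatroid greedy algorithm \cite{Edm}. We call {\bf GSP}$(f)$ the {\bf Greedy-GSP} mechanism. One expects it to be the most efficient. It turns out to be optimal for revenue too.

\begin{theo}
\label{calib}
For every demand $\tau$, the vector $f$ is a schedule with $f\ge\tau$, and the following hold.
\begin{enumerate}
\item[(a)] On every calibrated instance, {\bf Greedy-GSP} has $\rho\le\rho^\circ(\tau)$.
\item[(b)] For every $\eta>0$ there is a calibrated instance on which every conservative equilibrium of every mechanism that meets $\tau$ has $\rho\ge\rho^\circ(\tau)-\eta$.
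\item[(c)] On every calibrated instance, {\bf Greedy-GSP} is at least as efficient as any mechanism that meets $\tau$, whatever is bid in the latter.
\end{enumerate}
\end{theo}

When the slot weights are convex, we also get a comparison with {\bf Exp-GSP} on each individual instance.

\begin{co}
\label{dom}
Take the demand of Corollary \ref{compare} and suppose $\Delta_1\ge\dots\ge\Delta_{n-1}$. On every calibrated instance, {\bf Greedy-GSP} has at least the revenue and at least the efficiency of {\bf Exp-GSP}.
\end{co}

For the demands of Corollary \ref{flat} we have $\rho^\circ=\rho^*$, but in general the two can be far apart. Let $N\ge3$, $K=N-1$ and $\gamma_j=(N-j)/N$. Let $\tau_j=\gamma_j$ for $j\le N-2$ and $\tau_{N-1}=\tau_N=1/(2N)$. The partition of $\{1,\dots,N\}$ whose only non-singleton block is $\{N-1,N\}$ gives $\rho^*=1$. The minimum defining $\rho^\circ$ is attained at $m=N$ and gives $\rho^\circ=1/(N-1)$.

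\section{Estimating the relevance}
\label{est}

Exposure is a means to information, and an adaptive mechanism might hope to obtain the same information more cheaply. We therefore state the requirement in statistical terms.

\begin{defn}
{\bf Precision:} A mechanism that runs for $T$ impressions has precision $\tau$ if the following holds for every $q$ and every bid profile. For each bidder $i$ whose rank $r$ has $\tau_r>0$, it outputs an estimate $\hat e_i$ such that, for all $e\in(0,1)^N$,
\[
\mathbb E[\hat e_i]=e_i\qquad\text{and}\qquad \mathrm{Var}(\hat e_i)\le\frac{e_i}{T\tau_r}.
\]
\end{defn}

\begin{theo}
\label{info}
For every demand $\tau$ and every $T$, {\bf Opt-GSP} and {\bf Greedy-GSP} have precision $\tau$. The lower bounds of Theorems \ref{main}(b) and \ref{calib}(b) hold for every mechanism with precision $\tau$, whether or not it meets $\tau$.
\end{theo}

Thus $\rho^*$ and $\rho^\circ$ describe exactly the worst-case tradeoff between revenue and the variance of unbiased estimates. The estimator of \cite{SRBR}, clicks divided by total exposure, suffices. The converse uses the sequential Cram\'er--Rao argument of Wolfowitz \cite{Wol}.

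\section{Variations of Opt-GSP: \newline {\small Truthful implementation, non-separable click-through rates and named advertisers}}
\label{var}

In this section bidders keep fixed names, and ties are broken by name. Let the click-through rate of $i$ in slot $j$ be $e_i\gamma_{i,j}$. The numbers $1\ge\gamma_{i,1}\ge\dots\ge\gamma_{i,N}\ge0$ are known and vanish for $j>K$. Exposures are now measured with $\gamma_{i,j}$, and bidder $i$ demands exposure $\tau_{i,r}\ge0$ when she has rank $r$.

Let $\mathcal X$ be the polytope of exposure vectors of lotteries over assignments. Since slots may be left empty, $\mathcal X$ is downward closed in the non-negative orthant. A mechanism is {\it static} if its lottery and its prices per click depend only on $q$ and $b$.

The benchmark $R_0$ is the revenue of the truthful laddered auction \cite{AGM}. It gives position $r$ to the bidder $i$ of rank $r$ and charges her in expectation
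\begin{equation}
\label{ladder}
a_i\sum_{j=r}^{N-1}(\gamma_{i,j}-\gamma_{i,j+1})s_{(j+1)},
\end{equation}
where $s_{(j)}$ is the $j$th highest score. In the separable case this is the same $R_0$ as before. Theorem 15 of \cite{SRBR} bounds the cost of one static truthful mechanism. The next theorem gives the optimum over all of them.

\begin{theo}
\label{truth}
For $0\le\lambda\le1$ let
\[
x^\lambda_{i,r}=\lambda\gamma_{i,r}+\max_{m\ge r}(\tau_{i,m}-\lambda\gamma_{i,m}).
\]
A static truthful mechanism that meets the demands and earns at least $\lambda R_0$ on every instance exists if and only if $(x^\lambda_{i,r(i)})_i\in\mathcal X$ for every ranking $i\mapsto r(i)$.
\end{theo}

An auctioneer often wants to explore particular advertisers, such as new ones, whatever their ranks. Return to separable rates with $N>K$, and let $\tau_{i,r}=t_i$ for some $t\in\mathcal X$. Then $x^\lambda_{i,r}=t_i+\lambda\gamma_r$, and $\mathcal X$ consists of the non-negative vectors satisfying (\ref{cap}). By Theorem \ref{truth}, the optimal worst-case cost of a static truthful mechanism is
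\[
\max_{S\neq\emptyset}\ \frac{\sum_{i\in S}t_i}{\Gamma_{|S|}}.
\]
On calibrated instances one can do much better, by selling less to the explored advertisers and more to their rivals.

\begin{theo}
\label{named}
Let the click-through rates be separable and $N>K$. Suppose $0\le t_i\le\Gamma_K/K$ for all $i$, and $\sigma=\sum_it_i/\Gamma_K<1$. There is a static truthful mechanism that always gives each bidder $i$ exposure at least $t_i$ and has cost exactly $\sigma$ on every calibrated instance. Conversely, there is a calibrated instance on which every conservative equilibrium of every mechanism with this exposure guarantee has cost at least $\sigma$.
\end{theo}

For a single new advertiser who needs exposure $t\le\Gamma_K/K$, calibration thus lowers the cost from $t/\gamma_1$ to $t/(\gamma_1+\dots+\gamma_K)$.

\section{Concluding remarks}

For separable click-through rates and monotone guarantees by rank, the ranking and pricing rules of GSP suffice for optimal worst-case exploration. Other prices, allocations that depend on the sizes of the bids, and adaptation to clicks do not lower the cost at equilibria without overbidding.

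Several questions remain. If the ratios $e_i/q_i$ are known to lie in a bounded interval containing $1$, the optimal cost lies between $\rho^\circ$ and $\rho^*$. This determines it for the demands of Corollary \ref{flat}, but not for all demands. We do not know the calibrated optimum for named advertisers who need more than an average slot. Finally, our bounds concern one phase of exploration with fixed bids, and do not say how the demands should change from one phase to the next.

\section*{Appendix}

{\bf Proof of Lemma \ref{feas}:}
For a block partition $P$ of $\{1,\dots,k\}$, monotonicity of $\tau$ gives
\begin{equation}
\label{VU}
V(P)-U(P)=\Gamma_k-\sum_{i\le k}\tau_{m(i)}\ge\Gamma_k-\sum_{i\le k}\tau_i\ge0 .
\end{equation}
If $\tau_j>\gamma_j$, then $j\ge2$ and the single block $\{1,\dots,j\}$ has $U,V>0$. Hence $0<\rho^*\le1$. Also $U(P)\le\rho^*V(P)$ for every $P$, since (\ref{VU}) covers the case $V(P)=0$.

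The vector $z$ is non-negative and non-increasing. We claim that $Z_k=\sum_{j\le k}z_j\le\rho^*\Gamma_k$ for all $k$. Divide the indices with $z_j>0$ into maximal intervals on which $z$ is constant. At the last index $m$ of an interval we have $z_m>z_{m+1}$, with $z_{N+1}=0$, and so $z_m=\tau_m-(1-\rho^*)\gamma_m$. If $k$ ends an interval and $P$ consists of the intervals up to $k$, then
\[
Z_k=U(P)+\rho^*\sum_{i\le k}\gamma_{m(i)}\le\rho^*V(P)+\rho^*\sum_{i\le k}\gamma_{m(i)}=\rho^*\Gamma_k .
\]
Between consecutive endpoints, starting from $k=0$, $Z_k$ is linear and $\Gamma_k$ is concave. After the last endpoint $Z_k$ is constant. This proves the claim.

The function $h\mapsto\sum_j\max\{z_j,h\}$ is continuous and unbounded, and equals $Z_N\le\rho^*\Gamma_N$ at $0$. So $h$ exists. Let $y_j=\max\{z_j,h\}$, and let $l$ be the number of indices with $z_j>h$. The partial sums of $y$ equal $Z_k$ for $k\le l$, are linear for $l\le k\le N$, and end at $\rho^*\Gamma_N$. By concavity they are at most $\rho^*\Gamma_k$ throughout. As $y$ is non-negative and non-increasing, $x^*=(1-\rho^*)\gamma+y$ is a schedule. Finally, $y\ge z$ gives $x^*\ge\tau$.

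For the linear program, minimize $\rho$ over non-negative non-increasing $y$ with $y\ge\tau-(1-\rho)\gamma$ and $\sum_{j\le k}y_j\le\rho\Gamma_k$ for all $k$. We have shown that $\rho^*$ is feasible. Any feasible pair satisfies $\rho\Gamma_k\ge\sum_{i\le k}y_{m(i)}\ge U(P)+\rho\sum_{i\le k}\gamma_{m(i)}$, that is, $\rho V(P)\ge U(P)$, for every $P$. \qed

\medskip
{\bf Proof of Lemma \ref{sne}:}
Set $s_{N+1}=0$, so that $\pi_j=x_js_{j+1}$ for all $j$. Since $\pi_j\le x_jw_{j+1}$, we have $s_j\le w_j$ for all $j$. In particular $s_1\ge s_2$. For $j<N$,
\[
x_js_{j+1}=(x_j-x_{j+1})w_{j+1}+x_{j+1}s_{j+2}\ge x_js_{j+2}.
\]
If $x_j=0$, then $s_{j+1}=s_{j+2}=0$. So the scores are non-increasing, and bidder $i$ has rank $i$ and pays $e_ix_is_{i+1}/q_i=a_i\pi_i$.

Her payoff from rank $j$ at its current price is $a_i(w_ix_j-\pi_j)$. This exceeds the payoff from rank $j+1$ by $a_i(x_j-x_{j+1})(w_i-w_{j+1})$, which is non-positive for $j<i$ and non-negative for $j\ge i$. Hence rank $i$ is best, which is the SNE condition. An actual move to rank $j$ costs $a_i\pi_j$ if $j>i$, and $a_ix_js_j\ge a_i\pi_j$ if $j<i$. So no deviation is profitable. Summing the payments gives (\ref{revx}). \qed

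\medskip
{\bf Proof of Theorem \ref{main}:}
(a) By Lemma \ref{feas}, $x^*\ge\tau$ and $x^*_j-x^*_{j+1}\ge(1-\rho^*)\Delta_j$ for $j<N$. Compare the payments of Lemma \ref{sne} term by term.

(b) For use in Theorem \ref{info}, we assume only the weaker guarantee
\begin{equation}
\label{weak}
\xi_i(b)\ge(1-e_i)\tau_r\quad\text{whenever $i$ has rank $r$ at $b$.}
\end{equation}
Let $P$ attain (\ref{rhostar}), with blocks $B_1,\dots,B_d$ covering $\{1,\dots,k\}$ in this order. Fix $0<\delta<1/3$. Let $e_i=\delta$ for all $i$, and
\[
(q_i,v_i)=(\delta^l,1/\delta)\ \text{ for } i\in B_l,\qquad (q_i,v_i)=(\delta^d,1)\ \text{ for } i>k .
\]
Then $w_i=\delta^{l-1}$ and $a_iw_i=e_iv_i=1$ on $B_l$. For $i>k$ we have $w_i=\delta^d$ and $e_iv_i=\delta$. Since $w$ is constant on each block, Lemma \ref{sne} gives
\[
R_0\ge\sum_{i\le k}a_i\sum_{j=i}^{m(i)-1}\Delta_jw_{j+1}=\sum_{i\le k}(\gamma_i-\gamma_{m(i)})=V(P).
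\]

Take any conservative equilibrium. Suppose that $i\in B_l$ switches to the bid $2$. Her score is $2\delta^l$, while every bidder $j>m(i)$ has score at most $w_j\le\delta^l$. So her rank is at most $m(i)$, and her exposure is at least $(1-\delta)\tau_{m(i)}$. Each unit of exposure gives her a payoff of at least $e_i(v_i-2)=1-2\delta$. Her equilibrium payoff is therefore at least $(1-3\delta)\tau_{m(i)}$. A bidder $i>k$ has a non-negative equilibrium payoff, because she can bid $0$.

By (\ref{cap}), the efficiency is at most $\Gamma_k+\delta\Gamma_N$. Revenue is efficiency minus the sum of the payoffs. Using (\ref{VU}),
\[
R\le\Gamma_k+\delta\Gamma_N-(1-3\delta)\sum_{i\le k}\tau_{m(i)}\le V(P)-U(P)+4\delta\Gamma_N .
\]
The right side is non-negative, so $\rho\ge\rho^*-4\delta\Gamma_N/V(P)$. Now take $\delta$ small. \qed

\medskip
{\bf Proof of Corollary \ref{flat}:}
Since $\tau$ is a demand, $\gamma_n<t\le\Gamma_n/n$. Thus $\epsilon=n(t-\gamma_n)/G_n$ lies in $(0,1]$. The single block $\{1,\dots,n\}$ shows that $\rho^*\ge\epsilon$.

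Shuffling with probability $\epsilon$ gives the schedule $x_j=(1-\epsilon)\gamma_j+\epsilon\Gamma_n/n$ for $j\le n$ and $x_j=\gamma_j$ for $j>n$. It has $x_n=t$, so it meets $\tau$. Its gaps $x_j-x_{j+1}$ equal $(1-\epsilon)\Delta_j$ for $j<n$ and are at least $\Delta_j$ for $n\le j<N$. By (\ref{revx}),
\[
R_0-R(x)\le\epsilon\sum_{i\le j<n}a_i\Delta_jw_{j+1}\le\epsilon R_0^{\min\{n,K\}}\le\epsilon R_0 .
\]
Theorem \ref{main}(b) now forces $\rho^*\le\epsilon$. So the single block attains (\ref{rhostar}), and the instance built from it above has $q_i=e_i=\delta$ for all $i$. \qed

\medskip
{\bf Proof of Corollary \ref{compare}:}
The formula for $\rho^*$ follows from Corollary \ref{flat} and (\ref{exp}). For $j<n$ we have $\Delta_j>0$, and we put $r_j=(\bar x_j-\bar x_{j+1})/\Delta_j$. Since $\sum_{j\le n}\bar x_j=\Gamma_n$,
\[
\sum_{j<n}j\Delta_jr_j=\Gamma_n-n\bar x_n=(1-\rho^*)\sum_{j<n}j\Delta_j .
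\]
So $1-\rho^*$ is an average of the $r_j$ with positive weights. By (\ref{exp}),
\[
r_j\ge\min\{1,c\}\,\frac{(j-L)_++(n-j-L)_+}{n}\ge\min\{1,c\}\Big(1-\frac{2L}{n}\Big).
\]
This proves the inequality, and equality requires equality for every $j$. As $r_{n-1}=(n-1-L)/n$, it requires $L=1$ and $c\ge1$. Then $r_j=1-2/n$ forces $\Delta_{j+1}=\Delta_j$ for all $j\le n-2$. \qed

\medskip
{\bf Proof of Theorem \ref{calib}:}
The definitions give $F_0=0$, $F_N=\Gamma_N$, $F_m\le\Gamma_m$, and
\[
F_{m-1}=\min\{\Gamma_{m-1},\,F_m-\tau_m\}.
\]
Hence $f_m\ge\tau_m$, and $f_m>\tau_m$ implies $F_{m-1}=\Gamma_{m-1}$. If $f_{m+1}=\tau_{m+1}$, then $f_{m+1}\le\tau_m\le f_m$. Otherwise $F_m=\Gamma_m$, and $f_{m+1}\le\gamma_{m+1}\le\gamma_m\le f_m$. So $f$ is a schedule. Moreover $F_m\ge m\tau_m$ for all $m$, and $F_j-j\tau_j<G_j$ when $\tau_j>\gamma_j$. Thus $0<\rho^\circ\le1$.

(a) For a schedule $x$ let $D_m(x)=\sum_{j<m}j(x_j-x_{j+1})=\sum_{j\le m}x_j-mx_m$. On a calibrated instance all $a_i$ equal $1$, and (\ref{revx}) becomes
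\begin{equation}
\label{layer}
R(x)=\sum_{m=2}^N(w_m-w_{m+1})D_m(x),\qquad\text{with } D_m(\gamma)=G_m .
\end{equation}
If $f_m=\tau_m$, then $D_m(f)=F_m-m\tau_m$. Otherwise $F_{m-1}=\Gamma_{m-1}$ and $f_m\le\gamma_m$, so $D_m(f)=\Gamma_{m-1}-(m-1)f_m\ge G_m$. In both cases
\begin{equation}
\label{Dm}
D_m(f)\ge\min\{G_m,\,F_m-m\tau_m\}\ge(1-\rho^\circ)G_m ,
\end{equation}
and (a) follows from (\ref{layer}).

(c) Fix a mechanism that meets $\tau$, a bid profile, and $k\ge m$. Among the bidders $m+1,\dots,N$, the $l$th best ranked has rank at most $m+l$, and hence exposure at least $\tau_{m+l}$. Apply (\ref{cap}) to the bidders $1,\dots,m$ together with the $k-m$ best ranked others, and minimize over $k$. This gives
\begin{equation}
\label{top}
\sum_{i\le m}\xi_i(b)\le F_m .
\end{equation}
On a calibrated instance the efficiency is $\sum_m(w_m-w_{m+1})\sum_{i\le m}\xi_i(b)$. {\bf Greedy-GSP} has equality in (\ref{top}) for every $m$, which proves (c).

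(b) Again assume only (\ref{weak}). Let $m$ attain the minimum in $\rho^\circ$, and fix $0<\delta<1/3$. Take $e_i=q_i=\delta$ for all $i$, with $v_i=1/\delta$ for $i\le m$ and $v_i=1$ for $i>m$. By (\ref{revx}), $R_0\ge G_m$.

Under (\ref{weak}), the argument for (\ref{top}) gives $\sum_{i\le m}\xi_i(b)\le F_m+\delta\Gamma_N$. So the efficiency is at most $F_m+2\delta\Gamma_N$. In a conservative equilibrium, a bidder $i\le m$ obtains rank at most $m$ by bidding $2$. As before, her payoff is at least $(1-3\delta)\tau_m$, and the other payoffs are non-negative. Hence $R\le F_m-m\tau_m+5\delta\Gamma_N$. This bound is non-negative, so $\rho\ge\rho^\circ-5\delta\Gamma_N/G_m$. \qed

\medskip
{\bf Proof of Corollary \ref{dom}:}
{\bf Exp-GSP} meets $\tau$, so the claim on efficiency follows from Theorem \ref{calib}(c). By (\ref{exp}) and the assumption, $\bar x_j-\bar x_{j+1}\le\Delta_j$ for $j<n$. Thus $D_m(\bar x)\le G_m$ for $m\le n$, while $D_m(\bar x)=G_m$ for $m>n$. By (\ref{top}) and $\bar x_m\ge\tau_m$, we also have $D_m(\bar x)\le F_m-m\tau_m$. Now (\ref{Dm}) gives $D_m(\bar x)\le D_m(f)$ for all $m$, and (\ref{layer}) completes the proof. \qed

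\medskip
{\bf Proof of Theorem \ref{info}:}
In {\bf GSP}$(x)$, the number $M_i$ of clicks of the bidder $i$ of rank $r$ is binomial with parameters $T$ and $e_ix_r$. If $x_r\ge\tau_r>0$, then $M_i/(Tx_r)$ is unbiased and has variance at most $e_i/(T\tau_r)$.

For the lower bounds it suffices to show that precision $\tau$ implies (\ref{weak}). Fix $q$, $b$, and a bidder $i$ of rank $r$ with $\tau_r>0$. Let $H$ be the record of all assignments and clicks, which takes finitely many values. Let $g_t$ be the weight of the position of $i$ at impression $t$, and let $C_t$ indicate a click on her ad. Then
\[
\Pr(H)=\mu(H)\prod_{t=1}^T(g_te_i)^{C_t}(1-g_te_i)^{1-C_t},
\]
where $\mu(H)$ does not depend on $e_i$. Given $H$, the law of the mechanism's random choices does not depend on $e$. We may therefore replace $\hat e_i$ by its conditional mean given $H$, which is unbiased and has no larger variance.

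On records of positive probability, the derivative of $\log\Pr(H)$ with respect to $e_i$ is
\[
Y=\sum_{t=1}^T\frac{C_t-g_te_i}{e_i(1-g_te_i)} .
\]
Given the past and the $t$th assignment, the $t$th term has mean zero and variance $g_t/(e_i(1-g_te_i))$. Since $g_t\le1$, it follows that
\[
\mathbb E[Y]=0,\qquad \mathbb E[Y^2]\le\frac{T\xi_i(b)}{e_i(1-e_i)} .
\]
Differentiating the finite sum $\mathbb E[\hat e_i]=e_i$ gives $\mathbb E[(\hat e_i-e_i)Y]=1$. By the Cauchy--Schwarz inequality,
\[
1\le\mathrm{Var}(\hat e_i)\,\mathbb E[Y^2]\le\frac{\xi_i(b)}{(1-e_i)\tau_r},
\]
which is (\ref{weak}). \qed

\medskip
{\bf Proof of Theorem \ref{truth}:}
Suppose the vectors lie in $\mathcal X$. Give bidder $i$ of rank $r$ the exposure $x^\lambda_{i,r}\ge\tau_{i,r}$, and charge (\ref{ladder}) with $x^\lambda_{i,j}$ in place of $\gamma_{i,j}$. The corresponding price per click is independent of $e$ and is at most $b_i$. By definition,
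\[
x^\lambda_{i,j}-x^\lambda_{i,j+1}\ge\lambda(\gamma_{i,j}-\gamma_{i,j+1})\ge0 .
\]
In effect, the bidder gets $x^\lambda_{i,N}$ for free, and is offered the $j$th of these increments at a price per click equal to the $j$th highest rival score divided by $q_i$. A truthful bid accepts every profitable offer and rejects every losing one. So the mechanism is truthful, and the displayed inequality gives revenue at least $\lambda R_0$.

Conversely, take a mechanism as in the statement and fix $q$. Since it is static, the payment of $i$ has the form $a_iP_i(s)$, with $P_i$ independent of $e$. Write $a_iP_i^0(s)$ for the laddered payment. Letting $e_l\to0$ for all $l\ne i$ in the revenue guarantee gives $P_i(s)\ge\lambda P^0_i(s)$ for all positive score vectors $s$.

Fix a ranking and $0<\delta<1$, and give score $\delta^j$ to the bidder of rank $j$. Let $i$ have rank $r$. Vary only her score $z$, and write $\xi(z)$ and $P(z)$ for her exposure and for $P_i$. Put $u(z)=z\xi(z)-P(z)\ge0$. By truthfulness, $u$ is convex with $u'=\xi$ almost everywhere \cite{Mye}. Hence $(u(z)/z)'=P(z)/z^2$ almost everywhere, and for $0<z_0\le w$,
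\[
\xi(w)=\frac{u(z_0)}{z_0}+\int_{z_0}^w\frac{P(z)}{z^2}\,dz+\frac{P(w)}{w}.
\]
The same identity holds for the laddered quantities $\xi^0,u^0,P^0$. Since $P\ge\lambda P^0$,
\[
\xi(w)-\lambda\xi^0(w)\ge\frac{u(z_0)-\lambda u^0(z_0)}{z_0}.
\]
Take $w=\delta^r$ and $z_0=\delta^m$ with $m\ge r$. Scores in $(\delta^{m+1},\delta^m)$ give $i$ rank $m$, so $u(z_0)\ge(1-\delta)z_0\tau_{i,m}$. Scores below $z_0$ give her rank at least $m$, so $u^0(z_0)\le z_0\gamma_{i,m}$. Therefore
\[
\xi(\delta^r)\ge\lambda\gamma_{i,r}+\max_{m\ge r}\big((1-\delta)\tau_{i,m}-\lambda\gamma_{i,m}\big).
\]
These inequalities hold for all bidders at the same score vector, and their right sides are non-negative. Since $\mathcal X$ is closed and downward closed, letting $\delta\to0$ gives $(x^\lambda_{i,r(i)})_i\in\mathcal X$. \qed

\medskip
{\bf Proof of Theorem \ref{named}:}
For $1\le k\le K$ put $t^{(k)}_i=kt_i/\Gamma_K\in[0,1]$, so that $\sum_it^{(k)}_i=\sigma k$. Let $S_k$ be the set of the $k$ best ranked bidders. Define $y^{(k)}_i=0$ for $i\notin S_k$, and
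\[
y^{(k)}_i=(1-\sigma)k\,\frac{1-t^{(k)}_i}{\sum_{l\in S_k}(1-t^{(k)}_l)}\qquad\text{for }i\in S_k .
\]
The denominator is at least $(1-\sigma)k>0$. Hence $t^{(k)}+y^{(k)}$ has entries in $[0,1]$ and sum $k$. Since $\sum_{k\le K}k\Delta_k=\Gamma_K$, the vector
\[
\xi=\sum_{k\le K}\Delta_k\big(t^{(k)}+y^{(k)}\big)=t+\sum_{k\le K}\Delta_ky^{(k)}
\]
has sum $\Gamma_K$. Any $l$ of its entries sum to at most $\sum_k\Delta_k\min\{k,l\}=\Gamma_l$. By Rado's theorem, some lottery has exposures $\xi$. Use that lottery, and set the price per click so that $i$ pays $a_i\sum_k\Delta_ky^{(k)}_is_{(k+1)}$ in expectation. This price is independent of $e$ and is at most $b_i$.

Bidder $i$ belongs to $S_k$ exactly when she outranks her $k$th best rival. In that case $S_k$ consists of her and her $k-1$ best rivals, and $s_{(k+1)}$ is the score of the $k$th. So she gets $t_i$ for free and faces $K$ offers whose sizes and prices do not depend on her bid. As in the previous proof, the mechanism is truthful. On a calibrated instance its revenue is $\sum_k\Delta_k(1-\sigma)kw_{k+1}=(1-\sigma)R_0$.

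For the converse take $q=e$ and $w_i=1$ for all $i$. Since $N>K$, we have $R_0=\Gamma_K$, and the efficiency of any mechanism is at most $\Gamma_K$. Bidder $i$ secures a payoff of at least $t_i$ by bidding $0$. Hence $R\le\Gamma_K-\sum_it_i=(1-\sigma)R_0$. \qed

\end{document}
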